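# Quantum Principal Component Analysis for All Leading Components at Once, with an Optimal Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum principal component analysis (QPCA) turns copies of an unknown $d$-dimensional state into its leading eigenvectors and eigenvalues. For spectral gap $\gamma$ and error $\epsilon$, Nghiem's algorithm finds the top component with $\tilde O(\gamma^{-2}\epsilon^{-2})$ copies and depth $\tilde O(\gamma^{-3}\epsilon^{-2}\log d)$. For $R$ components its copy count is exponential in $R$. We prepare all $R$ leading eigenvectors jointly, and estimate their eigenvalues, from $O(\gamma^{-2}\epsilon^{-2})$ copies, independently of $R$ and $d$. The circuit has polynomial size and depth $O(\log^2\frac1{\gamma\epsilon}+\log\log d)$. We also identify the optimal leading term of the copy count for every gapped spectrum, including its constant, by upper and lower bounds that are non-asymptotic and free of the dimension. Recent optimal protocols for purity amplification treat one eigenvector at a time, and running them separately can cost a factor of order $R$ more.

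## I. Introduction

Quantum principal component analysis was introduced by Lloyd, Mohseni and Rebentrost [1], who used copies of a state $\rho$ to generate $e^{-i\rho t}$ and then applied phase estimation. Nghiem [2] replaced phase estimation by a block encoding and the power method. His main theorem prepares the top eigenvector and estimates its eigenvalue. Further components are obtained by deflation, at a cost that multiplies with each new component.

The preparation of a single eigenvector has been studied separately as quantum purity amplification [3–6]. Its optimal copy count is known asymptotically, and dimension-independent bounds appeared in 2026 [5, 6]. These results leave two questions. How many copies are needed for several components together? And does the asymptotically optimal count, with its constant, hold at finite sample sizes uniformly in the dimension?

We answer both with one algorithm. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho$, with the first $R$ gaps at least $\gamma$, and put

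$$S=\sum_{k\le R}\ \sum_{i\ne k}\frac{p_i}{(p_k-p_i)^2}.$$

We show that, for any fixed $\beta>0$,

$$(1+\beta)\,\frac{mS}{\epsilon^2}+O_\beta\Big(\frac m{\gamma^2}\log^2\frac2\epsilon\Big)$$

copies suffice to prepare $m$ copies of each of the $R$ eigenvectors with joint infidelity $\epsilon^2$. Every algorithm needs at least $(1-3\epsilon)^2mS/\epsilon^2$ copies. Since $S\le\pi^2/(3\gamma^2)$, the worst-case cost does not grow with $R$.

The algorithm measures the standard Young tableau of the $N$ copies. The protocols of [4, 5] also use the Young diagram, but they steer the copies to a prescribed state adapted to one eigenvector. We leave the tableau random and prove that the measurement itself sorts the copies. If a late box $j$ lands in row $k$, then copy $j$ is close to the $k$-th eigenvector, and this holds for all the rows of interest at once.

Section II fixes the problem and reviews earlier algorithms. Section III develops the new algorithm and ends with the main result, Theorem 1. Section IV proves lower bounds and makes a comparison with earlier work, and Section V concludes. The results we quote are stated in the Appendix.

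## II. Review of Previous Quantum Principal Component Analysis Algorithms

Let $\rho=\sum_{i=1}^d p_i|v_i\rangle\langle v_i|$ be a state of $\log_2d$ qubits, with $p_1\ge\dots\ge p_d$. Fix an interval $K=\{k_-,\dots,k_+\}$ of $R$ indices. The usual case is $K=\{1,\dots,R\}$. With $p_0=\infty$ and $p_{d+1}=0$, we assume

$$p_{k-1}-p_k\ge\gamma\quad\text{and}\quad p_k-p_{k+1}\ge\gamma\qquad(k\in K).\tag{1}$$

It follows that $p_k\ge(k_+-k+1)\gamma$ for $k\in K$, and that $R\le k_+\le1/\gamma$.

The target is $|\Psi\rangle=\bigotimes_{k\in K}|v_k\rangle^{\otimes m}$. An output $\sigma$ has *error* $\epsilon$ if $1-\langle\Psi|\sigma|\Psi\rangle\le\epsilon^2$. This is the mixed-state form of the Euclidean error in [2], since a purification of $\sigma$ is then within $\sqrt2\,\epsilon$ of $|\Psi\rangle$ tensored with an ancilla state. Define

$$S_k=\sum_{i\ne k}\frac{p_i}{(p_k-p_i)^2},\qquad S=\sum_{k\in K}S_k .$$

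For fixed $i$, the numbers $p_k$ with $k\in K\setminus\{i\}$ are $\gamma$-separated from each other and from $p_i$. Hence

$$S\le\sum_ip_i\cdot\frac2{\gamma^2}\sum_{l\ge1}\frac1{l^2}=\frac{\pi^2}{3\gamma^2}.\tag{2}$$

**Power method.** Theorem 1 of [2] treats $R=m=1$ with $O(\gamma^{-2}\epsilon^{-2}\log^2\frac1\epsilon)$ copies and depth $O(\gamma^{-3}\epsilon^{-2}\log^3\frac1\epsilon\,\log d)$. Theorem 2 of [2] treats $R$ components with the $R$-th power of this copy count and $R$ times this depth.

**Purity amplification.** The following results all concern $R=1$.

- Li, Fu, Isogawa, Silva and Chuang [4] showed that the optimal count for the top eigenvector is asymptotic to $S_1/\epsilon^2$ for a fixed spectrum.
- Li, Theil, Harrow and Chuang [5] found the optimal infidelity $mS_k/N+o(1/N)$ for the $k$-th eigenvector, with $d$, $m$ and a nondegenerate spectrum fixed. Their dimension-uniform bound has the larger leading term $\frac mN\sum_{i\ne k}\frac{p_i}{\gamma|p_k-p_i|}$.
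- Scharnhorst, Spilecki and Wright [6] proved that $O\big(m+m(1-p_1)\gamma^{-2}\epsilon^{-2}\big)$ copies suffice for the top eigenvector.

**Circuits.** Implementations of the optimal protocols use $\tilde O(N^4)$ gates [5], $\tilde O(N\min\{N,d\}^3)$ swap tests [8], or $\tilde O(N^2d)$ controlled swaps [9]. None is given with depth polylogarithmic in $N$. Recursive swap tests [10] have a tree structure, but their copy bound is in general exponential in $1/\gamma$.

Our circuits consist of one- and two-qubit gates, with arbitrary connectivity and ancillas initialized to $|0\rangle$.

## III. New Quantum Algorithm for Principal Component Analysis

### A. The algorithm

The Jucys–Murphy operators $X_j=\sum_{i<j}(i\,j)$, where $(i\,j)$ swaps copies $i$ and $j$, commute with each other. Their joint spectral projectors $\Pi_T$ are indexed by standard Young tableaux $T$ (Fact A1). Write $r_j$ for the row of box $j$, and $c_j$ for its content, that is, its column minus its row. Let $\lambda$ be the shape of $T$.

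Given $N\ge mR$ copies, put $L=\lceil\sqrt{mN}\rceil$ and $W=\{N-L+1,\dots,N\}$.

1. Measure $\{\Pi_T\}$.
2. For each $k\in K$, list the positions $j\in W$ with $r_j=k$, and let $M_k$ be their number. If some $M_k<m$, give up. Otherwise select $m$ cyclically consecutive entries of each list, from a uniformly random starting point.
3. Output the selected copies and the estimates $\tilde p_k=\lambda_k/N$.

The measurement in step 1 is standard [11], and the estimates are those of Keyl and Werner [12].

For the analysis, imagine measuring every copy in the eigenbasis of $\rho$ after step 1, with outcomes $w_1,\dots,w_N$. Since $\Pi_T$ commutes with $\rho^{\otimes N}$,

$$\Pr[T,w]=p_{w_1}\cdots p_{w_N}\,\langle v_w|\Pi_T|v_w\rangle,\qquad |v_w\rangle=\bigotimes_j|v_{w_j}\rangle .\tag{3}$$

Summing $\Pi_T$ over all extensions of its first $n$ boxes gives the corresponding projector on the first $n$ copies. Together with Fact A1, this yields the following.

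- **(P1)** The letters $w_j$ are independent with law $p$. The first $n$ boxes and letters have the law (3) for $n$ copies, and they are independent of the later letters.
- **(P2)** Given the first $n$ boxes, of shape $\mu$, the next box lies in row $k$ with probability $s_{\mu+e_k}(p)/s_\mu(p)$. Here $s_\mu$ is the Schur polynomial.
- **(P3)** The infidelity is at most the probability that we give up or that some position $j$ selected for $k$ has $w_j\ne k$.

### B. A shallow circuit

Random swap tests were used for Schur sampling in [7, 8]. We use them non-adaptively, so that they merge into one controlled permutation. Computing an iterated product in parallel is in the spirit of [13], and the copy-and-uncompute step is that of [14].

**Lemma 1.** *The algorithm can be implemented, up to error $O(2^{-N})$ in trace distance, with depth $O(\log^2N+\log\log d)$ and size $\mathrm{poly}(N)\log d$.*

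*Proof.* Let $H_j=X_1+\dots+X_j=\sum_{a<b\le j}(a\,b)$. It commutes with all permutations of the first $j$ copies. Its eigenvalues are integers, and there are at most $N^2$ of them. The eigenvalues of $H_1,\dots,H_N$ determine $T$.

*The tests.* Let $B$ be the least power of two with $B\ge N$. A *test of level $j$* prepares fresh registers $a,b\in\{1,\dots,B\}$ and $z\in\{0,1\}$ in uniform superposition. It applies $\tau^z$, where $\tau=(a\,b)$ if $a<b\le j$ and $\tau=I$ otherwise. It then applies a Hadamard gate to $z$, which we read as a sign.

If the fresh registers were measured, the Kraus operators would be $(I\pm\tau)/(2B)$. These commute with $H_l$ for every $l\ge j$. On any state in the eigenspace $H_j=\kappa$, the sign has mean

$$\frac{\kappa+B^2-\binom j2}{B^2}.$$

Perform $M$ tests of level $1$, then $M$ of level $2$, and so on up to level $N$, without measuring. Call the resulting isometry $V$.

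Suppose the input lies in the eigenspace $H_j=\kappa$. It stays there through all tests of level at most $j$, whatever their outcomes. The signs of level $j$ are therefore independent, with the mean above. By Hoeffding's inequality, rounding the resulting estimate of $\kappa$ fails with probability at most $2e^{-M/(8B^4)}$. For a suitable $M=O(N^5)$ this is at most $\eta=4^{-N}/(4N^6)$.

*Uncomputation.* Let $U_j$ add the rounded estimate of level $j$ to an output register. Let $U_j'$ add the true eigenvalue of $H_j$ to that register. On each eigenspace of $H_j$, the operator $U_jV-VU_j'$ has norm at most $2\sqrt\eta$. So its full norm is at most $2N^2\sqrt\eta$, and telescoping gives

$$\|U_N\cdots U_1V-VU'_N\cdots U'_1\|\le2N^3\sqrt\eta=2^{-N}.$$

Running the tests backwards after $U_N\cdots U_1$ thus implements step 1.

*Depth.* Each test has its own ancillas. Hence $V$ consists of a layer of Hadamard gates, one controlled permutation $\pi=\prod_s\tau_s^{z_s}$, and a second layer of Hadamard gates. Composing two permutation tables takes depth $O(\log N)$. A binary tree of compositions therefore computes $\pi$ reversibly in depth $O(\log^2N)$ and polynomial size.

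To apply $\pi$, compute its $N\times N$ permutation matrix and make $\log_2d$ copies of it with CNOT trees. For each qubit position in parallel, map

$$|y\rangle|0\rangle\mapsto|y\rangle|\pi y\rangle\mapsto|0\rangle|\pi y\rangle$$

by two matrix–vector products over $\mathbb F_2$. Then swap the two registers and uncompute the workspace. Apart from computing and uncomputing $\pi$, this takes depth $O(\log N+\log\log d)$.

The remaining steps are counting and arithmetic of depth $O(\log N)$. In particular, $c_j$ is the difference of consecutive eigenvalues, and

$$r_j=\#\{i\le j:c_i=c_j\}+\max(0,-c_j).$$

With $2N$ random bits for each starting point, the sampling error is $O(2^{-N})$. One more controlled permutation moves the selected copies to the output. ∎

### C. The content of a box identifies the eigenvector

We now analyze the ideal algorithm, for which $d$ need not be a power of two. Appending a zero eigenvalue changes nothing, so assume $d\notin K$. The bound we shall prove is continuous in $p$ and $\gamma$, and so is the infidelity. We may therefore also assume that the $p_i$ are distinct and positive.

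The first tool is an exact identity. It expresses $X_{n+1}$ through divided differences, a form familiar from Dunkl–Cherednik operators [15].

**Lemma 2.** *Fix $n<N$ and $k$. Write $c=c_{n+1}$ and $\ell=w_{n+1}$, and let $u$ be the number of letters $k$ among $w_1,\dots,w_n$. Put $\zeta=\sum_{a\ne k}p_a/(p_k-p_a)$. For every function $f$,*

$$\mathbb E\big[(u+\zeta-c)f(c)\mid\ell=k\big]=\sum_{a\ne k}\frac{p_a}{p_k-p_a}\,\mathbb E\big[f(c)\mid\ell=a\big].\tag{4}$$

*Moreover, $\mathbb E[(c-np_a)^2\mid\ell=a]\le n$ for every $a$.*

*Proof.* For a $d\times d$ matrix $Y$, define

$$\Phi(Y)=\operatorname{Tr}_{1,\dots,n}\big[f(X_{n+1})\,(Y^{\otimes n}\otimes I)\big].$$

Since $X_{n+1}$ commutes with $g^{\otimes(n+1)}$, we have $\Phi(gYg^{-1})=g\Phi(Y)g^{-1}$ for invertible $g$. Thus $\Phi(\rho)$ is diagonal in the basis $v_a$. By (3), its entries are $\phi_a=\mathbb E[f(c)\mid\ell=a]$.

Let $\Phi'$ be the derivative of $\Phi$ at $\rho$, and let $E_{ab}=|v_a\rangle\langle v_b|$. Differentiating the equivariance along $g=I+sE_{kb}$ gives

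$$\Phi'[E_{kb}]=\frac{\phi_k-\phi_b}{p_k-p_b}\,E_{kb}\qquad(b\ne k).$$

Differentiating the monomials in (3) gives

$$p_k\langle v_k|\Phi'[E_{kk}]|v_k\rangle=\mathbb E[uf(c)\mid\ell=k].$$

Now expand each swap in $X_{n+1}$ as $\sum_{a,b}E_{ab}\otimes E_{ba}$. Then

$$\begin{aligned}\mathbb E[cf(c)\mid\ell=k]&=\sum_{a,b}\langle v_k|\Phi'[E_{ab}\rho]\,E_{ba}|v_k\rangle=\sum_bp_b\langle v_k|\Phi'[E_{kb}]|v_b\rangle\\&=\mathbb E[uf(c)\mid\ell=k]+\sum_{b\ne k}p_b\frac{\phi_k-\phi_b}{p_k-p_b}.\end{aligned}$$

This rearranges to (4).

For $f(c)=c$ we have $\Phi(\rho)=n\rho$, and for $f(c)=c^2$ we have $\Phi(\rho)=nI+n(n-1)\rho^2$. Hence $\mathbb E[(c-np_a)^2\mid\ell=a]=n(1-p_a^2)$. ∎

For the rest of the analysis fix $0<\beta\le1/4$, and put

$$t=\gamma\sqrt{N/m},\qquad\Delta=N\gamma/20 .$$

Assume $\beta^2t\ge t_0$, where $t_0$ is a sufficiently large absolute constant. From $N\gamma^2=mt^2$ and $\sqrt{mN}\le L\le2\sqrt{mN}$ we get

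$$L\le\beta N,\qquad L\le\frac\Delta2,\qquad L\gamma\ge mt,\qquad2\sqrt N+\frac1\gamma\le\beta\Delta,\qquad\frac8{\Delta^2}\le\frac\beta N.\tag{5}$$

All implied constants below are absolute.

**Lemma 3.** *For $k\in K$ and $j\in W$,*

$$\Pr\big[\,|c_j-(j-1)p_k|>\Delta\ \big|\ w_j=k\big]\le A_k,\qquad\text{where}\quad A_k=(1+O(\beta))\frac{S_k}N+\frac{p_k}m\,e^{-\beta^2t}$$

*does not depend on $j$.*

*Proof.* Let $n=j-1$, and call the probability $A$. Apply (4) with

$$f(c)=\frac1{np_k-c}\ \text{ if }|c-np_k|>\Delta,\qquad f(c)=0\ \text{ otherwise}.$$

From $n|p_k-p_a|\le|np_k-c|+|c-np_a|$ we get

$$|f(c)|\le\frac{1+|c-np_a|/\Delta}{n\,|p_k-p_a|}.$$

By the second-moment bound in Lemma 2 and by (5), the right side of (4) is at most

$$\frac{S_k}n\Big(1+\frac{\sqrt n}\Delta\Big)\le\frac{1+\beta}{1-\beta}\cdot\frac{S_k}N .$$

With $\xi=u-np_k$, the left side of (4) equals $A+\mathbb E[(\xi+\zeta)f(c)\mid\ell=k]$. We have $|f|\le1/\Delta$ and $|\zeta|\le1/\gamma\le\beta\Delta$. Also $\xi$ is independent of $\ell$. Splitting according to whether $|\xi|\le\beta\Delta$ shows that the left side is at least

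$$(1-2\beta)A-\Delta^{-1}\,\mathbb E\big[|\xi|\,\mathbf 1_{|\xi|>\beta\Delta}\big].$$

The variable $\xi$ is a centered binomial, and $Np_k\ge1$. So $\mathbb E\xi^4\le3(np_k)^2+np_k\le4(Np_k)^2$. The Cauchy–Schwarz and Hoeffding inequalities give

$$\frac1\Delta\,\mathbb E\big[|\xi|\,\mathbf 1_{|\xi|>\beta\Delta}\big]\le\frac{(\mathbb E\xi^4)^{1/2}\Pr[|\xi|>\beta\Delta]^{1/2}}{\beta\Delta^2}\le\frac{1200\,p_k}{\beta mt^2}\,e^{-\beta^2mt^2/400}\le\frac{p_k}{2m}\,e^{-\beta^2t}.$$

Comparing the two sides of (4) proves the lemma. ∎

### D. The growth rate of an isolated row

Lemma 3 says that a copy in state $v_k$ is rarely sent to the wrong place. We also need the converse, that row $k$ rarely receives a wrong copy. It will follow once we know that row $k$ grows at almost exactly the rate $p_k$. The tool is Schur log-concavity [16], which also plays a role in [5].

**Lemma 4.** *Let $k\in K$, and let $\mu$ be a partition with at most $d$ rows. Suppose that $\mu_k-\mu_{k+1}\ge\Delta$ and, if $k>1$, that $\mu_{k-1}-\mu_k\ge\Delta$. Then*

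$$(1-\beta)\,p_k\le\frac{s_{\mu+e_k}(p)}{s_\mu(p)}\le\Big(1+\frac{\beta S_k}N\Big)p_k .$$

*Proof.* We first prove a general inequality. Let $y_1>\dots>y_d>0$ and $k<d$, and let $\alpha$ and $\alpha+e_k$ be partitions. Let $Z=\sum_{i>k}Z_i$, where the $Z_i$ are independent and $\Pr[Z_i=z]\propto(y_i/y_k)^z$ for $z=0,1,\dots$. We claim that

$$\frac{s_{\alpha+e_k}(y)}{s_\alpha(y)}\le\frac{y_k}{\Pr[Z\le g]},\qquad g=\alpha_k-\alpha_{k+1}.\tag{6}$$

Take $\nu=(Q,\dots,Q,\alpha_k,\alpha_{k+1},\dots,\alpha_{k+1})$, with $k-1$ entries equal to $Q>\alpha_1$ and $d$ entries in all. The coordinatewise maximum and minimum of $\alpha+e_k$ and $\nu$ are $\nu+e_k$ and $\alpha$. So Fact A2 bounds the left side of (6) by $s_{\nu+e_k}(y)/s_\nu(y)$.

Removing $\alpha_{k+1}$ full columns from both partitions does not change this ratio. Now let $Q\to\infty$ and expand the determinants in the bialternant formula along their first $k-1$ rows. The term in which these rows use $y_1,\dots,y_{k-1}$ dominates. The ratio therefore tends to

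$$\frac{h_{g+1}(y_k,\dots,y_d)}{h_g(y_k,\dots,y_d)}=y_k\,\frac{\Pr[Z\le g+1]}{\Pr[Z\le g]},$$

where $h_g$ is the complete homogeneous symmetric polynomial. This proves (6).

*Upper bound.* Take $y=p$ and $\alpha=\mu$. Then

$$\mathbb EZ=\sum_{i>k}\frac{p_i}{p_k-p_i}\le\frac1\gamma\le\frac\Delta2,\qquad\operatorname{Var}Z=\sum_{i>k}\frac{p_kp_i}{(p_k-p_i)^2}\le S_k .$$

The Markov and Chebyshev inequalities give $\Pr[Z>\Delta]\le\min\{1/2,\,4S_k/\Delta^2\}$. The ratio is thus at most $p_k(1+8S_k/\Delta^2)$, and (5) applies.

*Lower bound.* For $k=1$ we have $s_{\mu+e_1}(p)\ge p_1s_\mu(p)$. To see this, give the largest letter the weight $p_1$ and append that letter to the first row of each semistandard tableau.

For $k>1$ we use duality. For a large integer $Q$, put $\mu^*_i=Q-\mu_{d+1-i}$ and $y=(p_d^{-1},\dots,p_1^{-1})$. Then $s_\mu(p)=(p_1\cdots p_d)^Qs_{\mu^*}(y)$. Apply (6) to $\alpha=(\mu+e_k)^*$ in row $d+1-k$. This gives

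$$\frac{s_{\mu+e_k}(p)}{s_\mu(p)}\ge p_k\Pr[Z'<\mu_{k-1}-\mu_k],\qquad\mathbb EZ'=\sum_{i<k}\frac{p_k}{p_i-p_k}\le\frac{(k-1)p_k}\gamma\le\frac1\gamma .$$

By Markov's inequality and (5), the probability is at least $1-\beta$. ∎

### E. All components at once

It remains to control the $R$ rows simultaneously without paying for a union bound over them. A pigeonhole argument does this.

**Lemma 5.** *The ideal algorithm has infidelity at most $(1+O(\beta))\,mS/N+O(e^{-\beta^2t/4})$.*

*Proof.* Let $n_0=N-L$, and let $\mu$ be the shape of the first $n_0$ boxes. Put

$$x_r=\mu_r-r+1,\qquad I_r=[\,n_0p_r-2\Delta,\ n_0p_r+2\Delta\,].$$

The $x_r$ are strictly decreasing. Since $n_0\gamma\ge10\Delta$, the intervals $I_r$ with $\max(1,k_--1)\le r\le k_++1$ are at distance at least $6\Delta$ from each other. Define the following events.

- For $k\in K$, $\mathcal D_k$ is the event that $I_k$ contains none of the $x_r$.
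- $\mathcal D_0$ is the event that $x_r\notin I_r$ for some $r\in\{k_--1,k_++1\}$ with $r\ge1$.
- $\mathcal G$ is the event that none of these occurs.

For the indices in $\mathcal D_0$ we have $r-1\le1/\gamma$. So Fact A3 and (5) give

$$\Pr[\mathcal D_0]\le4e^{-\Delta^2/(2N)}\le4e^{-\beta^2t}.$$

*The shape on $\mathcal G$.* On $\mathcal G$, only the $R$ numbers $x_k$ with $k\in K$ can lie in $\bigcup_{k\in K}I_k$, and each of these $R$ intervals contains one. Hence $I_k$ contains $x_k$ and no other $x_r$. The row gaps adjacent to any $k\in K$ are then at least $6\Delta-1$ at time $n_0$, and they stay above $\Delta$ during the last $L$ steps. Lemma 4 therefore applies at each of these steps.

*Wrong copies in row $k$.* Let $j\in W$. Both $c_j-x_{r_j}$ and $(j-1)p_k-n_0p_k$ lie in $[0,L]$. Thus $|c_j-(j-1)p_k|\le\Delta$ implies $x_{r_j}\in I_k$. This excludes both of the disjoint events $\mathcal D_k$ and $\mathcal G\cap\{r_j\ne k\}$. Since $\mathcal D_k$ is independent of $w_j$, Lemma 3 yields

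$$\Pr[\mathcal D_k]+\Pr[\mathcal G,\ r_j\ne k\mid w_j=k]\le A_k .$$

The event $\mathcal G$ is also independent of $w_j$. Using (P2) and Lemma 4,

$$\begin{aligned}\Pr[\mathcal G,\ r_j=k,\ w_j\ne k]&=\Pr[\mathcal G,\ r_j=k]-p_k\Pr[\mathcal G]+p_k\Pr[\mathcal G,\ r_j\ne k\mid w_j=k]\\&\le p_k\Big(\frac{\beta S_k}N+A_k-\Pr[\mathcal D_k]\Big).\end{aligned}\tag{7}$$

*Enough copies in row $k$.* Given $\mathcal G$, Lemma 4 shows that $M_k$ stochastically dominates a binomial variable with $L$ trials and success probability $(1-\beta)p_k$. We have $Lp_k\ge mt(k_+-k+1)$, so the Chernoff bound gives

$$\sum_{k\in K}\Pr\big[\mathcal G,\ M_k<(1-\beta)^2Lp_k\big]\le\sum_{l\ge1}e^{-\beta^2tl/4}=O(e^{-\beta^2t/4}).$$

*Conclusion.* Suppose $\mathcal G$ holds and none of the events in the last display occurs. Then every $M_k\ge m$. Given $T$ and $w$, each position in the $k$-th list is selected with probability $m/M_k\le m/((1-\beta)^2Lp_k)$. By (P3) and (7), the infidelity is at most

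$$O(e^{-\beta^2t/4})+\sum_{k\in K}\Pr[\mathcal D_k]+\frac m{(1-\beta)^2}\sum_{k\in K}\Big(\frac{\beta S_k}N+A_k-\Pr[\mathcal D_k]\Big).$$

The terms $\Pr[\mathcal D_k]$ have a nonpositive total coefficient and can be dropped. Finally,

$$m\sum_{k\in K}A_k\le(1+O(\beta))\,\frac{mS}N+e^{-\beta^2t}.\qquad∎$$

We can now state the main result.

**Theorem 1 (Principal components of a density matrix).** *There is an absolute constant $C$ with the following property. For every interval $K$ and all $m\ge1$ and $N\ge mR$, there is a circuit of depth $O(\log^2N+\log\log d)$ and size $\mathrm{poly}(N)\log d$ that acts on $N$ copies and does not depend on $\rho$ or $\gamma$. For every $\rho$ satisfying (1) and every $\beta\in(0,1]$, its output $\sigma$ satisfies*

$$1-\langle\Psi|\sigma|\Psi\rangle\le(1+\beta)\,\frac{mS}N+C\exp\Big(-\frac{\beta^2\gamma}C\sqrt{\frac Nm}\Big).\tag{8}$$

*In particular, the following hold for $\epsilon\in(0,1)$.*

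*(a) With $N=O(m\gamma^{-2}\epsilon^{-2})$ copies, the output has error $\epsilon$. With probability at least $0.99$, also $|\tilde p_k-p_k|\le\epsilon$ for all $k\in K$.*

*(b) With $N=(1+\beta)\,mS\epsilon^{-2}+O_\beta\big(m\gamma^{-2}\log^2(2/\epsilon)\big)$ copies, the output has error $\epsilon$.*

*Proof.* Combine Lemmas 1 and 5 and rescale $\beta$ by an absolute constant. The circuit error is absorbed because $N\ge t^2$. If $\beta^2t$ is below an absolute constant, (8) is trivial for large $C$.

For (a), take $\beta=1$. By (2), the right side of (8) is $O(t^{-2})$, so $N=\lceil C'm\gamma^{-2}\epsilon^{-2}\rceil$ suffices for a large constant $C'$. Apply Fact A3 with $s=\sqrt{C'}/(2\gamma)$, and use $R\le1/\gamma$. Some estimate is off by more than $\epsilon$ with probability at most

$$\frac2\gamma\,e^{-C'/(8\gamma^2)}+O(2^{-N})\le0.01 .$$

For (b), use (8) with $\beta/2$. The first term is at most $(1-\beta/4)\epsilon^2$. The additional copies make the second term at most $\beta\epsilon^2/4$. ∎

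## IV. Discussion

### A. From the upper bound to optimality

The next theorem applies even to algorithms that know the spectrum and have unlimited computational power. For $R=1$ it is a non-asymptotic form of the optimality results in [4, 5]. The proof is a Cramér–Rao argument for covariant channels, in the spirit of Marvian's bounds on coherence distillation [17].

**Theorem 2 (Lower bound for every spectrum).** *Fix a spectrum satisfying (1), and let $0<\epsilon\le1/3$. If a channel on $N$ copies has error $\epsilon$ for every state with this spectrum, then*

$$N\ge(1-3\epsilon)^2\,\frac{mS}{\epsilon^2}.$$

*Proof.* Averaging preserves the guarantee. So we may assume that the channel $\mathcal E$ is unitarily covariant, and that its output is invariant under permutations within each block of $m$ registers. Put $\omega=\rho^{\otimes N}$ and $\sigma=\mathcal E(\omega)$.

For $k\in K$, $i\ne k$ and $1\le s\le m$, let $\Psi_{kis}$ be $\Psi$ with the $s$-th copy of $v_k$ replaced by $v_i$. These vectors are orthonormal and orthogonal to $\Psi$. The number $q_{ki}=\langle\Psi_{kis}|\sigma|\Psi_{kis}\rangle$ does not depend on $s$, and

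$$m\sum_{k\in K}\sum_{i\ne k}q_{ki}\le\epsilon^2.\tag{9}$$

Fix $k$ and $i$ with $p_i>0$, and write $\Psi'=\Psi_{ki1}$. Let $J$ and $J'$ be the sums of $|v_i\rangle\langle v_k|$ over the input and output registers, respectively. Covariance gives $\mathcal E([J,\omega])=[J',\sigma]$. We bound $\Lambda=\langle\Psi'|[J',\sigma]|\Psi\rangle$ from both sides.

*From above.* We have $[J,\omega]=\frac{p_k-p_i}{p_i}\,\omega J$ and $\operatorname{Tr}(\omega JJ^\dagger)=Np_i$. Let $Y=\mathcal E^\dagger(|\Psi\rangle\langle\Psi'|)$. The Kadison–Schwarz inequality gives $\operatorname{Tr}(\omega Y^\dagger Y)\le q_{ki}$. By Cauchy–Schwarz,

$$|\Lambda|^2=\frac{(p_k-p_i)^2}{p_i^2}\,|\operatorname{Tr}(Y\omega J)|^2\le\frac{(p_k-p_i)^2}{p_i}\,Nq_{ki}.$$

*From below.* Write $J'^\dagger\Psi'=\Psi+\chi$. If $i\notin K$, then $\chi=0$. Otherwise $\chi$ is the sum of $m$ of the $m^2$ vectors obtained from $\Psi$ by exchanging one $v_k$ with one $v_i$. Its average $\bar\chi$ over the block permutations is then a unit vector orthogonal to $\Psi$. Since $\sigma\Psi$ is invariant under these permutations,

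$$|\langle\chi|\sigma|\Psi\rangle|=|\langle\bar\chi|\sigma|\Psi\rangle|\le\epsilon .$$

Also $J'\Psi=\sum_s\Psi_{kis}$, so $|\langle\Psi'|\sigma J'|\Psi\rangle|\le mq_{ki}\le\epsilon^2$. Thus

$$|\Lambda|\ge(1-\epsilon^2)-\epsilon-\epsilon^2\ge1-3\epsilon .$$

The two bounds give $q_{ki}\ge(1-3\epsilon)^2\,p_i/\big(N(p_k-p_i)^2\big)$. Substituting in (9) proves the theorem. ∎

The leading term in Theorem 1(b) is therefore optimal, including its constant.

Theorem 1(a) is optimal in the worst case for $K=\{1,\dots,R\}$ whenever $\gamma R^2\le1/2$ and $\epsilon\le1/6$. For $R=1$, take $p=(\frac{1+\gamma}2,\frac{1-\gamma}2)$. For $R\ge2$, take a state of rank $R$ with $p_k=(R+1-k)\gamma$ for $3\le k\le R$ and $p_1=p_2+\gamma$. In both cases $S\ge1/(4\gamma^2)$.

The depth is optimal up to the square on the logarithm. Let $R=m=1$, $\gamma\le1/4$ and $\epsilon\le1/6$. In a circuit of depth $D$, the first output qubit depends on at most $2^D$ input qubits. Theorem 2, applied to the two-level example above, gives $2^D=\Omega(\gamma^{-2}\epsilon^{-2})$.

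Next, suppose that for some $l\ne1$ the first output qubit does not depend on the $l$-th qubit of any copy. Consider the state

$$\tfrac12|00\rangle\langle00|+\tfrac14|10\rangle\langle10|+\tfrac14|11\rangle\langle11|$$

on qubits $1$ and $l$, with the other qubits in $|0\rangle$, and also its image under a flip of qubit $1$. The two states agree once qubit $l$ is discarded, but their top eigenvectors have orthogonal first qubits. The circuit must fail on one of them. Hence $2^D\ge\log_2d-1$, and altogether $D=\Omega(\log\frac1{\gamma\epsilon}+\log\log d)$.

### B. Comparison to earlier algorithms

**The power method.** For one component, Theorem 1 removes the logarithmic factor from the copy count of [2]. It lowers the depth from $\tilde O(\gamma^{-3}\epsilon^{-2}\log d)$ to $O(\log^2\frac1{\gamma\epsilon}+\log\log d)$. For $R$ components both bounds stay the same, whereas the copy count of [2] is raised to the power $R$.

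**Separate purity amplification.** Suppose the copies are divided into $R$ batches, with one eigenvector prepared from each. The infidelities of the batches must sum to $O(\epsilon^2)$. For $\epsilon\le1/6$, Theorem 2 and the Cauchy–Schwarz inequality then force

$$N=\Omega\Big(\frac m{\epsilon^2}\Big(\sum_{k\in K}\sqrt{S_k}\Big)^2\Big).$$

For the rank-$R$ spectrum $p_k=(R+1-k)\gamma$ with $R\ge2$, we have $S_k\ge p_k/(2\gamma^2)$, and this bound is $\Omega(mR\gamma^{-2}\epsilon^{-2})$. On such states our algorithm saves a factor of order $R$ over every batchwise use of single-eigenvector protocols, including the optimal ones in [4–6].

**One eigenvector.** Even for $R=1$, the leading term in (8) can be smaller than those of the dimension-uniform bounds in [5, 6] by an unbounded factor. For small $a$, let $p_1=a$ and $p_2=a-a^{3/2}$, and let all other eigenvalues be at most $a/2$. Take $m=1$ and $\epsilon=a$. Theorem 1(b) gives $O(a^{-4})$ copies, which is optimal by Theorem 2. The bounds of [5] and [6] require at least of order $a^{-9/2}$ and $a^{-5}$ copies, respectively.

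**Costs.** The low depth is paid for in width. Our circuit has polynomial size, but the polynomial is larger than those in [2, 5, 8]. Also, for nearly pure states the additive term in Theorem 1(b) can exceed the bound of [6].

## V. Outlook and Conclusion

A single tableau measurement sorts the copies of a state by eigenvector. The $R$ leading components therefore cost no more, in the worst case, than the first one. For each gapped spectrum, the leading term of the optimal copy count is $mS/\epsilon^2$, with error terms that do not involve the dimension.

Three questions remain open. We do not know whether the additive term in Theorem 1(b) can be reduced to $O(m/p_{k_+})$ at the price of a constant factor in the leading term. We do not know whether the square in the depth bound is necessary. Finally, it would be useful to combine the optimal copy count and polylogarithmic depth with a nearly linear number of gates.

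## Appendix: Preliminaries

**Fact A1 (Schur–Weyl duality and Jucys–Murphy elements [11, 18]).** On $(\mathbb C^d)^{\otimes N}$, the operators $X_1,\dots,X_N$ commute with each other and with every $g^{\otimes N}$. Their joint spectral projectors $\Pi_T$ are indexed by the standard tableaux with $N$ boxes and at most $d$ rows. They satisfy $X_j\Pi_T=c_j\Pi_T$ and $\operatorname{Tr}(\Pi_T\rho^{\otimes N})=s_\lambda(p)$, where $\lambda$ is the shape of $T$. Consequently, the shape has the law of the RSK shape of a word with $N$ independent letters drawn from $p$.

**Fact A2 (Lam, Postnikov and Pylyavskyy [16]).** Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum of partitions. Then $s_{\alpha\vee\nu}s_{\alpha\wedge\nu}-s_\alpha s_\nu$ is a nonnegative combination of Schur polynomials. In particular, it is nonnegative at nonnegative arguments.

**Fact A3 (Row lengths).** For the shape $\mu$ of the first $n$ boxes, every row $r$, and $s\ge0$,

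$$\Pr\big[\,|\mu_r-np_r|>(2+s)\sqrt n\,\big]\le2e^{-s^2/2}.$$

Indeed, O'Donnell and Wright [19, Theorem 1.4] prove that $|\mathbb E\mu_r-np_r|\le2\sqrt{\min\{1,p_rd\}\,n}$. By Greene's theorem, changing one letter of a word changes each partial sum $\mu_1+\dots+\mu_r$ of its RSK shape by at most $1$. It therefore changes $\mu_r$ by at most $2$, and McDiarmid's inequality gives the claim.
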